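# A Short Proof of the Server-Level PAC-Bayesian Bound for Personalized Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The server-level bound of Boroujeni, Krause and Ferrari-Trecate controls the risk of clients who personalize a shared prior, possibly with data collected after federated training. We derive it from one exponential inequality for a single client and one change of measure. The proof needs no privacy assumption, and it shows that both penalties for new data can be deleted. The published statement requires one correction: its confidence coefficient $1/\sqrt n$ is valid in general if and only if the inverse temperature satisfies $\beta\ge1/\sqrt n$. In that range our bound implies the published one with all its constants. For smaller $\beta$ we give counterexamples and prove the bound with the optimal coefficient $1/(n\beta)$.

## 1 Introduction

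In *Personalized Federated Learning (PFL)*, $n$ clients learn shared information and then adapt it to their own data. In the PAC-PFL framework (Boroujeni et al., 2025), the shared object is a *hyper-posterior*, that is, a distribution over priors. Each client draws a prior and forms a Gibbs posterior from its old and new samples. The main theorem of that work, the *server-level bound*, controls the resulting average risk using the old samples alone.

A proof must handle three issues: (*c1*) the hyper-posterior depends on the data, (*c2*) the posteriors use samples that do not appear in the bound, and (*c3*) the confidence term must decrease with $n$.

We address (*c2*) first, for one client and one fixed prior, by averaging over the orderings of the client's data. The resulting inequality multiplies across clients. A single change of measure then settles (*c1*) and (*c3*). Section 4 states the results, and the Appendix contains all proofs.

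## 2 Related work and novel contributions

**PAC-Bayesian meta-learning.** Changing measure over priors goes back to Pentina & Lampert (2014). Rothfuss et al. (2021) express such bounds through partition functions. Without new samples, our single-client inequality is the usual exponential-moment calculation for Gibbs posteriors (Catoni, 2007; Alquier et al., 2016).

**PAC-Bayesian federated learning.** The only earlier argument we know for the server-level bound is that of Boroujeni et al. (2025). It changes measure twice, decomposes a joint KL divergence, and bounds the density ratio between old and new posteriors. It then merges two moment-generating functions and rescales the confidence term.

Two of these steps cannot be reused. Step 2 of that proof applies Hoeffding's lemma, over the new samples, to the expected change in risk caused by those samples. This quantity depends only on the old data and is generally nonzero, so it is not centered. The final rescaling fails for $\beta<1/\sqrt n$, by Proposition 4.3 below.

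**Sampling without replacement.** Averaging over permutations is standard in transductive PAC-Bayesian theory (Catoni, 2007). We use the reverse martingale of Bardenet & Maillard (2015), who build on Serfling (1974). Lemma A.1 is an estimate of the ratio of Specht (1960), analogous to refinements of Pinsker's inequality (Topsøe, 2001).

**Novelties.** We compare the updated posterior directly with the old partition function (Lemma 4.4), so the two posteriors are never compared. This removes the second change of measure, the KL decomposition, the density-ratio estimate, the merging and rescaling, and differential privacy. Two calculus lemmas remain. They serve only to obtain the exact published constant (Remark A.3).

## 3 Preliminaries and notation

Client $i\in\{1,\dots,n\}$ has an old dataset $S_i\sim\mathcal D_i^{m_i}$ and a new dataset $\tilde S_i\sim\mathcal D_i^{\tilde m_i}$. As in PAC-PFL, all datasets are independent, $m_i\ge1$, and $0\le\tilde m_i\le m_i$. Unions of datasets retain repeated points. The loss $\ell(h,z)$ is measurable with values in $[a,b]$, where $a<b$.

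Write $\hat L(h,S)$ for the average loss of a hypothesis $h$ on $S$. For a prior $P$ and $\beta>0$, the partition function and the Gibbs posterior are

$$
Z_\beta(P,S)=\mathbb E_{h\sim P}\,e^{-\beta\hat L(h,S)},\qquad
Q^*(P,S)(dh)=\frac{e^{-\beta\hat L(h,S)}}{Z_\beta(P,S)}\,P(dh).
$$

The risk of a posterior $Q$ is $\mathcal L^C(Q,\mathcal D)=\mathbb E_{h\sim Q}\mathbb E_{z\sim\mathcal D}\,\ell(h,z)$. The server-level risk of a hyper-posterior $\mathcal Q$ is

$$
\mathcal L^S(\mathcal Q)=\frac1n\sum_{i=1}^n\mathbb E_{P\sim\mathcal Q}R_i(P,S_i),
\qquad
R_i(P,S_i)=\mathbb E_{\tilde S_i}\mathcal L^C\big(Q^*(P,S_i\cup\tilde S_i),\mathcal D_i\big).
$$

**The published bound.** Fix a hyper-prior $\mathcal P$ independent of the data, and set

$$
B(\mathcal Q)=-\frac1{n\beta}\sum_{i=1}^n\mathbb E_{P\sim\mathcal Q}\ln Z_\beta(P,S_i)
+\frac{KL(\mathcal Q\Vert\mathcal P)}{n\beta}
+\frac{\beta(b-a)^2}{8n}\sum_{i=1}^n\frac1{m_i}.
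$$

Let $n_2$ count the clients with $\tilde m_i>0$, and let

$$
\Delta_i=\frac1n\min\Big\{b-a,\;2b\sinh\frac{2\beta\tilde m_i(b-a)}{m_i+\tilde m_i}\Big\}.
$$

The published theorem assumes that $\beta\ge1/n$, $\upsilon>0$, $\lambda>n_2+\upsilon$, and that sampling from $\mathcal Q$ is differentially private. It asserts that, with probability at least $1-\delta$,

$$
\mathcal L^S(\mathcal Q)\le B(\mathcal Q)
+\frac{n_2+\upsilon}{\lambda}KL(\mathcal Q\Vert\mathcal P)
+\frac{\lambda\sum_i\Delta_i^2}{8(n_2+\upsilon)}
+\frac1{\sqrt n}\ln\frac1\delta. \tag{1}
$$

## 4 Theoretical framework for the server-level bound

**Server-level PAC-Bayesian bound.** Our main result contains neither of the terms in (1) that involve $\lambda$.

**Theorem 4.1.** *Let $\beta>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all hyper-posteriors $\mathcal Q$,*

$$
\mathcal L^S(\mathcal Q)\le B(\mathcal Q)+\frac1{n\beta}\ln\frac1\delta. \tag{2}
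$$

The omitted terms are nonnegative, so comparing confidence coefficients gives the following.

**Corollary 4.2.** *If $\beta\ge1/\sqrt n$, then (1) holds as published. For every $\beta\ge1/n$, it holds with last term $\ln(1/\delta)$. Neither claim requires privacy.*

The second claim is the inequality stated in the original proof just before its final rescaling.

**Optimal confidence term.** The restriction in the first claim is necessary.

**Proposition 4.3.** *Fix $n\ge1$, $\beta>0$ and $0<C<1/(n\beta)$. With last term $C\ln(1/\delta)$, inequality (1) fails with probability greater than $\delta$ for some instance and some $\delta$. In particular, the published statement is false whenever $1/n\le\beta<1/\sqrt n$.*

Even in this range, (1) remains true for sufficiently small $\delta$ (Remark A.4).

**Client-level inequality.** Theorem 4.1 rests on the next lemma, whose right-hand side does not depend on the number of new samples.

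**Lemma 4.4.** *Fix a prior $P$ and $\beta>0$. Let $S\sim\mathcal D^m$ and $\tilde S\sim\mathcal D^{\tilde m}$ be independent, with $m\ge1$ and $0\le\tilde m\le m$. Then*

$$
\mathbb E\Big[Z_\beta(P,S)\,e^{\beta\mathcal L^C(Q^*(P,S\cup\tilde S),\mathcal D)}\Big]
\le e^{\beta^2(b-a)^2/(8m)}. \tag{3}
$$

## 5 Conclusion

The server-level bound follows by multiplying (3) over clients and changing measure once. Collecting up to $m_i$ further samples costs nothing in the bound, and the hyper-posterior may depend on the old data arbitrarily. The correct confidence coefficient is $1/(n\beta)$, which improves on the published one for every $\beta>1/\sqrt n$.

## Appendix: Proofs and derivations

We begin with the two calculus lemmas. Put

$$
\sigma(k)=\frac{k^2}{9+2k},\qquad \Lambda(x)=\coth x-\frac1x .
$$

Lambert's classical continued fraction $\Lambda(x)=x/(3+x^2/(5+x^2/(7+\cdots)))$ gives $x/(3+x^2/5)\le\Lambda(x)\le x/3$ for $x>0$.

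**Lemma A.1** (Hoeffding's lemma with a remainder). *If $X\in[0,1]$, $t\in\mathbb R$ and $k=t^2/8$, then $\ln\mathbb E e^{t(X-\mathbb EX)}\le k-\sigma(k)$.*

*Proof.* By symmetry, assume $t=2x>0$, so that $k=x^2/2$. By convexity, the left-hand side is at most $\ln(1+\mu(e^t-1))-t\mu$, where $\mu=\mathbb EX$. This expression is largest when $1+\mu(e^t-1)=(e^t-1)/t$, where it equals

$$
H=\ln\frac{\sinh x}{x}+x\coth x-1.
$$

We have $H\to0$ as $k\to0$, and $dH/dk=1-\Lambda(x)^2$. It therefore suffices to show

$$
\Lambda(x)^2\ge\sigma'(k)=\frac{2k(9+k)}{(9+2k)^2}.
$$

For $k\ge6$, we have $\Lambda^2\ge(1-1/\sqrt{12})^2>1/2>\sigma'$. For $k\le6$, use $\Lambda^2\ge2k/(3+2k/5)^2$ together with

$$
(9+2k)^2-(9+k)(3+2k/5)^2=\tfrac{k}{25}(135+4k-4k^2)\ge0. \qquad\square
$$

**Lemma A.2** (An affine majorant). *Let $\alpha\ge k>0$ and $s=2\alpha k/(9+2k)$. There is an affine function $\psi$ with nonnegative coefficients such that $\psi(e^{-s})=1$ and*

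$$
e^{x-1}\le\psi(x)\qquad\text{whenever}\quad-\alpha\le\ln x\le\tfrac49k-\sigma(k).
$$

*Proof.* Let $v=4k/(9+2k)$, so that $s=\alpha v/2$. We have

$$
\tfrac49k-\sigma(k)=\frac{k(36-k)}{9(9+2k)}\le\min\{v,1\},
$$

where the bound by $1$ is $(k-9)^2\ge0$. So it suffices to treat $x\in[1-p,1+r]$, with $p=1-e^{-\alpha}$ and $r=e^{\min\{v,1\}}-1\le3v$.

The inequality $\tanh y\le y$ gives $p\le\alpha/(1+\alpha/2)$ and $r\le2v/(2-v)=4k/9$. Hence

$$
p\Big(1+\frac p6\Big)\le\frac{\alpha(1+2\alpha/3)}{(1+\alpha/2)^2}\le\frac{\alpha}{1+\alpha/3},
\qquad
r\Big(1+\frac r{12}\Big)\le\frac{4k}9\Big(1+\frac v4\Big)=v\Big(1+\frac k3\Big).
$$

The function $g(y)=(e^y-1)/y$ satisfies $(\ln g)'(y)=\frac12+\frac12\Lambda(y/2)\le\frac12+\frac y{12}$. Integrating, and using the two bounds above with $k\le\alpha$,

$$
p\ln\frac{g(p+r)}{g(p)}\le\frac{pr}2\Big(1+\frac p6+\frac r{12}\Big)\le\frac{\alpha v}2=s. \tag{4}
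$$

Let $\psi$ be the line through $(e^{-\alpha},e^{-p})$ and $(e^{-s},1)$. Since $\alpha-p\ge\alpha^2/(2+\alpha)\ge s$, we have $s<\alpha$ and $\psi(0)\ge0$. Convexity gives $e^{-s}\le1-p+pe^{-s/p}$. By (4), the slope of $\psi$ is therefore

$$
\frac{1-e^{-p}}{e^{-s}-(1-p)}\ge e^{-p}g(p)\,e^{s/p}\ge e^{-p}g(p+r).
$$

The last expression is the slope of the chord of $e^{x-1}$ over $[1-p,1+r]$. The line $\psi$ meets this chord at its left endpoint, so it dominates $e^{x-1}$ on the interval. $\square$

### A.1 Proof of Lemma 4.4

Replacing $\ell$ by $(\ell-a)/(b-a)$ and $\beta$ by $\beta(b-a)$ changes neither side of (3). We may thus assume $\ell\in[0,1]$.

Let $M=m+\tilde m$ and $T=S\cup\tilde S=(z_1,\dots,z_M)$, with $S$ listed first. Write $L(h)=\mathbb E_z\ell(h,z)$, and let $\hat L_j(h)$ be the average loss on the first $j$ points. Put $Z=Z_\beta(P,T)$ and let $\langle\cdot\rangle$ denote expectation under $Q^*(P,T)$, so that

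$$
Z\langle f\rangle=\mathbb E_{h\sim P}\big[e^{-\beta\hat L_M}f\big].
$$

Let $J$ be the left-hand side of (3), and set $k=\beta^2/(8m^2)$. We must show $J\le e^{mk}$.

For each $h$, independence and Lemma A.1 give

$$
\mathbb E e^{\beta(L-\hat L_m)}\le e^{mk-m\sigma(k)},\qquad
\mathbb E e^{\beta(L-\hat L_M)}\le e^{\beta^2/(8M)}. \tag{5}
$$

If $M=m$, Jensen's inequality gives $J\le\mathbb E[Z\langle e^{\beta L}\rangle]\le e^{mk}$. From now on, assume $M>m$.

**Step 1: averaging over orderings.** Let $\rho(h,T)$ be the average of $e^{\beta(\hat L_M-\hat L_m)}$ over all orderings of $T$. Reordering preserves the law of $T$, the function $\hat L_M$, and the posterior. Hence

$$
J=\mathbb E\big[Z\langle\rho\rangle e^{\beta\langle L\rangle}\big],
\qquad
\mathbb E\big[e^{-\beta\hat L_M}\rho\big]=\mathbb E e^{-\beta\hat L_m}\quad\text{for each }h. \tag{6}
$$

Fix $h$ and $T$, and reveal a uniformly random ordering from its last point backwards. Given the points after position $j+1$, the point $z_{j+1}$ is uniform among those remaining. Thus

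$$
\hat L_{j+1}-\hat L_j=\frac{\ell(h,z_{j+1})-\hat L_{j+1}}{j}
$$

is conditionally centered and lies in an interval of length $1/j$. Apply Lemma A.1 conditionally for $j=m,\dots,M-1$, keeping the remainder only for $j=m$. With Jensen's inequality for the lower bound, this gives

$$
0\le\ln\rho\le\sum_{j=m}^{M-1}\frac{\beta^2}{8j^2}-\sigma(k). \tag{7}
$$

**Step 2: the case $m\ge2$.** Set $x=\rho\,e^{\beta^2/(8M)-mk}$. Since $M\le2m$ and $\frac1m-\frac1M=\sum_{j=m}^{M-1}\frac1{j(j+1)}$, inequality (7) yields

$$
-\frac{mk}2\le\ln x\le k\sum_{j=m}^{2m-1}\frac{m^2}{j^2(j+1)}-\sigma(k)\le\frac49k-\sigma(k).
$$

Indeed, the sum equals $4/9$ for $m=2$. For $m\ge3$ it is at most $3/7$, by telescoping $\frac1{j^2(j+1)}\le\frac47\big(\frac1{j^2}-\frac1{(j+1)^2}\big)$.

Take $\psi$ from Lemma A.2 with $\alpha=mk/2$, so that $s=m\sigma(k)$. By $y\le e^{y-1}$ and Jensen's inequality,

$$
\langle x\rangle e^{\beta\langle L\rangle}\le e^{\langle x-1+\beta L\rangle}\le\big\langle\psi(x)\,e^{\beta L}\big\rangle .
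$$

Let $w=e^{\beta(L-\hat L_M)-\beta^2/(8M)}$. For each $h$, (5) and (6) give $\mathbb Ew\le1$ and $\mathbb E[wx]\le e^{-s}$. As $\psi$ is affine with nonnegative coefficients,

$$
J\le e^{mk}\,\mathbb E_{h\sim P}\,\mathbb E[w\,\psi(x)]\le e^{mk}\psi(e^{-s})=e^{mk}.
$$

**Step 3: the case $m=1$.** Here $M=2$ and $\rho=\cosh\big(\beta(\ell(h,z_1)-\ell(h,z_2))/2\big)$. Thus $1\le\rho\le e^\kappa$, where $\kappa=\ln\cosh(\beta/2)\le\min\{k,\sqrt{2k}\}$. It follows that $\kappa^2(9+2k)\le13k^2$, and so $\kappa^2/16\le\sigma(k)$.

With $u=e^{\kappa/2}$, averaging $(\sqrt\rho-1)(u-\sqrt\rho)\ge0$ gives Kantorovich's inequality:

$$
\langle\rho\rangle\le(1+u)\langle\sqrt\rho\rangle-u\le\frac{(1+u)^2}{4u}\langle\sqrt\rho\rangle^2.
$$

The last coefficient is $\cosh^2(\kappa/4)\le e^{\kappa^2/16}\le e^{\sigma(k)}$.

Let $W(h)=\mathbb E_ze^{-\beta\ell(h,z)}$. By Cauchy–Schwarz, $\langle\sqrt\rho\rangle^2\le\langle W\rangle\langle\rho/W\rangle$. Lemma A.1, applied to $\ell(h,z)$ under $Q^*(P,T)\otimes\mathcal D$, gives $\langle W\rangle e^{\beta\langle L\rangle}\le e^{k-\sigma(k)}$. Combining these three bounds with (6),

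$$
J\le e^k\,\mathbb E\big[Z\langle\rho/W\rangle\big]=e^k. \qquad\square
$$

**Remark A.3.** Step 1 and the ordinary Hoeffding lemma already give

$$
\ln J\le\sup\ln\rho+\frac{\beta^2}{8M}\le\frac{\beta^2}{8m}\Big(1+\frac1M\Big).
$$

The two calculus lemmas and Steps 2–3 only remove the factor $1+1/M$.

### A.2 Proof of Theorem 4.1

Define

$$
G(P)=\sum_{i=1}^n\Big(\beta R_i(P,S_i)+\ln Z_\beta(P,S_i)-\frac{\beta^2(b-a)^2}{8m_i}\Big),
\qquad
\Xi=\ln\mathbb E_{P\sim\mathcal P}\,e^{G(P)}.
$$

For fixed $P$, the summands are independent. By Jensen's inequality over $\tilde S_i$ and Lemma 4.4, the exponential of each has mean at most $1$. Tonelli's theorem gives $\mathbb Ee^{\Xi}\le1$. By Markov's inequality, $\Xi\le\ln(1/\delta)$ with probability at least $1-\delta$.

The Donsker–Varadhan inequality states that $\mathbb E_{\mathcal Q}G\le KL(\mathcal Q\Vert\mathcal P)+\ln\mathbb E_{\mathcal P}e^G$ for every $\mathcal Q$ and every bounded measurable $G$. Dividing by $n\beta$ gives

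$$
\mathcal L^S(\mathcal Q)\le B(\mathcal Q)+\frac{\Xi}{n\beta}, \tag{8}
$$

and (2) follows. $\square$

**Remark A.4.** Let $d=(b-a)\big(1+\beta(b-a)/2\big)$. For every $\beta>0$, inequality (1) holds as published provided that

$$
\ln\frac1\delta\ge\frac{d^2}{2n}\sum_{i=1}^n\frac1{m_i}.
$$

To see this, replace one point of $S_i$. Then $\ln Z_\beta(P,S_i)$ changes by at most $\beta(b-a)/m_i$, and the posterior is exponentially tilted by a function with the same absolute bound. Along this tilt, the derivative of the risk is a covariance, of size at most $\beta(b-a)^2/(2m_i)$. So $\Xi/(n\beta)$ changes by at most $d/(nm_i)$. Since $\mathbb E\,\Xi\le0$, the bounded differences inequality (McDiarmid, 1989) gives

$$
\Pr\Big[\frac{\Xi}{n\beta}>t\Big]\le\exp\Big(-\frac{2n^2t^2}{d^2\sum_i1/m_i}\Big).
$$

Take $t=\ln(1/\delta)/\sqrt n$ and apply (8).

### A.3 Proof of Proposition 4.3

Take a single hypothesis whose loss is uniform on $\{0,c\}$, with $m_i=m$ and $\tilde m_i=0$ for all clients. There is only one prior, so $\mathcal Q=\mathcal P$, privacy holds trivially, and the KL terms vanish. Also, every $\Delta_i$ is zero.

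Let $\bar\ell$ be the mean of the $nm$ observed losses and put $y=\ln(1/\delta)$. The proposed inequality becomes

$$
\frac c2-\bar\ell\le\frac{\beta c^2}{8m}+Cy. \tag{9}
$$

Choose $c^2=8mCy/\beta$. The right-hand side is then $2Cy$, while the left-hand side is centered with variance $2Cy/(n\beta)$. By the central limit theorem, as $m\to\infty$ the probability that (9) fails tends to

$$
\Pr\big[\mathcal N(0,1)>\sqrt{2Cn\beta y}\,\big].
$$

As $y\to\infty$, this equals $e^{-(Cn\beta+o(1))y}$, which eventually exceeds $e^{-y}=\delta$ because $Cn\beta<1$. Fix such a $y$ and then take $m$ large. $\square$

For an explicit counterexample to (1), take $n=4$, $m=1$, $\beta=1/4$, $c=6$ and $\delta=1/20$. All four losses vanish with probability $1/16>\delta$. On that event, (1) asserts $3\le\frac98+\frac12\ln20<2.63$.
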